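# Minimax-Optimal Online Contract Design from Profit and Aggregate Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a principal who learns a bounded contract over $m$ outcomes without seeing which outcome occurs. Each round she receives a noisy report of her profit and of $j$ fixed linear statistics of the outcome. We determine the minimax regret, up to logarithmic factors, for every fixed $m$ and every choice of statistics. With profit alone it is $T^{1-1/(m+2-2/m)}$. With one statistic and $m\ge3$ it is $T^{1-1/(m+3/2-1/(m-1))}$. Any two independent statistics give $T^{1-1/(m+1)}$, the optimal rate under full outcome feedback. Without the profit report, regret is linear unless the statistics determine the whole outcome distribution. The upper bounds hold for heterogeneous agents with arbitrary action sets. They come from a policy that reconstructs the agents' convex surplus function from the few derivatives that the reports reveal. The lower bounds hide a profitable contract on a kink of that function that is expensive to locate.

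## 1 Introduction

A firm that pays for performance often evaluates its pay scheme through its accounts. Branches or intermediaries settle the individual contracts. The designer sees a period's profit, blurred by unrelated shocks, and perhaps a few indicators such as a complaint rate. How much must be reported for her to learn a good contract quickly?

Ai, Simchi-Levi and Zhong [1] recently proved that the minimax regret is $\widetilde\Theta(T^{1-1/(m+1)})$ when the outcome is observed. Their policy uses an unbiased estimate of the entire outcome distribution in every round, and they point out that their guarantee does not cover scalar feedback. The best bound we know of for that case is the $\widetilde O(T^{1-1/(2m+1)})$ of Zhu et al. [21]. These results leave open whether losing the outcome doubles the effective dimension.

We settle the question for every report made of profit and fixed linear statistics. In the table, regret is $\widetilde\Theta(T^{1-1/\alpha})$, and finding a contract with expected loss $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-\beta})$ rounds.

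| Report | $\alpha$ | $\beta$ |
|---|---|---|
| Profit only | $m+2-\frac2m$ | $m+\frac32-\frac1m$ |
| Profit and one statistic ($m\ge3$) | $m+\frac32-\frac1{m-1}$ | $m+1$ |
| Profit and two or more statistics | $m+1$ | $m+1$ |
| No profit, fewer than $m-1$ statistics | not learnable | not learnable |

Three numbers per round therefore attain the rate of [1], however many outcomes there are. For $m\ge4$, two numbers do not. Profit alone costs less than one extra dimension. With three outcomes, its exact exponent is $10/13$, compared with $3/4$ under outcome feedback and the earlier upper bound $6/7$.

The upper bound starts from the observation that profit reveals the radial derivative of the agents' convex surplus. Each statistic reveals one more directional derivative. The observed directions divide contract space into *leaves* of dimension $j+1$. Within a leaf we can use the Minty coordinates of [1]. Across leaves no derivative is observed, and the good contracts may occupy a very thin set of leaves. We locate that set by integrating the observed derivatives to recover the surplus. Long integrals are computed rarely and reused, and short ones are computed only where profit is nearly optimal.

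The lower bound gives the surplus a kink along one leaf. In the profitable region, the kink affects no report. It can be detected only at unprofitable contracts, and it conceals a profit improvement much narrower than any smooth perturbation could. The principal must either pay to find the kink or search a much larger set of contracts.

**Related work.** Ho, Slivkins and Vaughan [11] formulated repeated contracting as a bandit problem. Zhu et al. [21] handled arbitrary bounded contracts by running a bandit algorithm on a fixed discretization. Faster rates are known under restrictions on the agents [5, 9, 16]. The closest work is [1]. We adopt its agent model and its use of payment differences, and our simulator and its analysis adapt those of [1] to a single leaf. Steering a best-responding agent by convex optimization also appears in [18], where the whole response is observed.

Several tools come from elsewhere. Integrating surplus along rays is familiar from multiproduct pricing [2]. Our estimate of envelope increments is a form of the multilevel estimator of Asi et al. [4], which builds on [7]. Our nets are related to economic cap coverings [3, 6] and use Caffarelli's centered sections [8]. Adaptive sampling of a univariate convex function is studied in [20]. The lower bound begins with a constant-profit baseline, as in [1, 13, 21].

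Sections 2 and 3 state the model and results. Sections 4–6 establish the upper bound, and Section 7 describes the lower bound. The appendices contain the remaining proofs.

## 2 Model and Learning Objective

There are $m\ge2$ outcomes with known values $v\in[0,1]^m$. A contract is a vector $f\in[0,1]^m$ of payments.

**Assumption 1 (Agents).** Types are i.i.d. across rounds. Each type has an arbitrary set of actions, and each action has an outcome law $p$ and a cost $c$. Under contract $f$ the agent takes a maximizer of $p\cdot f-c$. The selection among maximizers is fixed in advance, and the selected law is measurable in the type and the contract.

Let $P(f)$ be the selected law averaged over types. Profit is $u(f)=P(f)\cdot(v-f)$, and $u^\star=\sup_fu(f)$.

**Assumption 2 (Reports).** A known matrix $A$ has $m$ columns. After posting $f$, the principal sees only a random vector with mean $(u(f),AP(f))$ and coordinate variances at most one. Given the past, its law depends only on $f$. This law may be unknown.

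Reports are *Gaussian* if they are normal with identity covariance. Constant statistics carry no information, so the number of independent statistics is
$$j=\operatorname{rank}\begin{pmatrix}A\\ \mathbf 1^\top\end{pmatrix}-1\in\{0,\dots,m-1\}.$$
Outcome feedback satisfies Assumption 2 with $A=I$. Noise is essential to the question, because the exact realized profit $v_i-f_i$ identifies the outcome $i$ for a generic contract.

We study the regret and, for a policy that recommends $\hat f$ after $T$ rounds, the recommendation loss:
$$\mathfrak R_T=Tu^\star-\mathbb E\sum_{t=1}^Tu(f_t),\qquad \mathfrak r_T=u^\star-\mathbb Eu(\hat f).$$
Norms are Euclidean. Constants $C$ depend only on $m$ and $A$, and in the lower bounds also on $v$. The notation $\widetilde O$ hides such constants and powers of $\log T$.

## 3 Main Results

Put $k=(m-2-j)_+$ and
$$\alpha=m+1+(2-j)_+\frac{k}{2k+4},\qquad \beta=m+1+(1-j)_+\frac{k}{2k+4}.$$

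**Theorem 1 (Upper bound for every report).** Fix $m$ and $A$. For every $T\ge2$ there is a policy with $\mathfrak R_T=\widetilde O(T^{1-1/\alpha})$ and a policy with $\mathfrak r_T=\widetilde O(T^{-1/\beta})$. Both use only $m,A,v,T$. The bounds are uniform over $v$ and over all instances satisfying Assumptions 1 and 2.

*Proof sketch.* Suppose $j\le m-2$. Leaves have dimension $q=j+1$, and $k$ directions are unobserved. We learn a smoothed surplus near the optimum to accuracy $\sigma^2$ by chaining increments along leaves. At length $\ell$ there are about $\ell^{-q}\sigma^{-k}$ increments. Each takes $\ell^2\sigma^{-4}$ rounds at regret $\ell$ per round, for a total of $\ell^{3-q}\sigma^{-k-4}$. The estimate leaves about $\varepsilon^{-q}(\sigma/\varepsilon^2)^k$ candidates for an $\varepsilon$-optimal contract. Optimizing $\sigma$ and $\varepsilon$ gives the rates. Sections 4–6 give the full proof. ∎

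**Theorem 2 (Matching lower bound).** Fix $m$, $A$ and any nonconstant $v$, and let reports be Gaussian. There is $c>0$ such that, for every $T$ and every policy, some single-type instance has $\mathfrak R_T\ge cT^{1-1/\alpha}$, and some single-type instance has $\mathfrak r_T\ge cT^{-1/\beta}$.

*Proof sketch.* Locating a kink of width $\sigma$ takes about $\sigma^{-k-4}$ unprofitable rounds. Without its location, the principal faces $\varepsilon^{-q}(\sigma/\varepsilon^2)^k$ disjoint candidates for a gain of order $\varepsilon$. Section 7 and Appendix D give the full proof. ∎

**Proposition 3 (Profit is indispensable).** Suppose $v$ is nonconstant, $j<m-1$, and profit is removed from the Gaussian report. Then every policy has $\mathfrak R_T\ge cT$ on some instance and $\mathfrak r_T\ge c$ on some instance.

**Why two statistics?** The factor $\ell^{3-q}$ determines which scale dominates regret. For $q<3$, the long integrals through unprofitable contracts dominate. For $q\ge3$, no scale costs more than the finest one, whose cost is that of an ordinary Lipschitz bandit in $m-1$ dimensions. When only the number of rounds matters, the factor is $\ell^{2-q}$ and one statistic suffices.

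**Interpretation and scope.** A contract can depend on a fine classification of performance while the reporting system tracks only profit and two indicators. The choice of independent indicators affects only the constants. These are statistical statements for fixed $m$, and we do not claim computational efficiency. The hard instances use a continuum of actions.

## 4 Surplus Geometry and Partial Minty Coordinates

Let $d=m-1$. Write $p_{-m}$ for the first $d$ entries of $p$, and define
$$y(f)_i=(f_i-v_i)-(f_m-v_m),\qquad i\le d.$$
The range $\mathcal Y$ of this map contains $0=y(v)$. It is a translate of a full-dimensional polytope that depends only on $m$. For $y\in\mathcal Y$, let $\bar f(y)$ be the unique contract with coordinates $y$ and minimum payment zero. Set
$$Q(y)=P(\bar f(y))_{-m},\qquad \lambda(y)=\min\{v_1+y_1,\dots,v_d+y_d,v_m\}.$$
Then
$$u(f)=v_m-f_m-P(f)_{-m}\cdot y(f)\le\lambda(y(f))-P(f)_{-m}\cdot y(f),\tag{1}$$
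with equality when $\min_if_i=0$.

**Lemma 4 (Surplus).** There is a convex, 1-Lipschitz $V:\mathbb R^d\to\mathbb R$ with $V(0)=0$ and $P(f)_{-m}\in\partial V(y(f))$ for every $f$.

*Proof.* A type's selected law is a subgradient of its optimal payoff. Sum the subgradient inequalities around a cycle of contracts and average over types to get $\sum_iP(f^i)\cdot(f^{i+1}-f^i)\le0$. The terms in $f_m$ telescope, so the pairs $(y(f),P(f)_{-m})$ are cyclically monotone. By Rockafellar's theorem [17, Theorem 24.8], they lie in the subdifferential of a supremum of affine functions with slopes $P(f)_{-m}$. These slopes have norm at most one. Subtract the value at $0$. ∎

The rows of $A$, each with its last entry subtracted from its first $d$ entries, span a $j$-dimensional subspace $L\subseteq\mathbb R^d$. For the upper bound we may assume $j\le m-2$, since discarding one statistic when $j=m-1$ changes neither exponent. Put $q=j+1$, so that $q+k=d$. Let the columns of $M$ be an orthonormal basis of $L$. By (1), a report at $\bar f(y)$ gives unbiased estimates of $M^\top Q(y)$ and $y\cdot Q(y)$ with variance at most $C$.

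**Charts.** Let $\Pi$ be the projection onto $L^\perp$. Triangulate the boundary of $\Pi\mathcal Y$ into at most $C$ simplices of dimension $k$. A *chart* consists of one simplex, with vertices $b_0,\dots,b_k$, and an integer $0\le\nu\le\lceil2\log_2T\rceil$. For $\theta\in\mathbb R^k$ define
$$b(\theta)=2^{-\nu}\Big[\sum_{i=0}^{k-1}\Big(\sin^2\theta_{i+1}\prod_{r\le i}\cos^2\theta_r\Big)b_i+\Big(\prod_{r\le k}\cos^2\theta_r\Big)b_k\Big].$$
This map has bounded first and second derivatives. It sends both $\mathbb R^k$ and $[0,\pi/2]^k$ onto the scaled simplex. For $w=(a,s)\in\mathbb R^j\times\mathbb R$, set
$$\Gamma_\theta w=Ma+s\,b(\theta),\qquad K_\theta=\{w:\ \tfrac14\le s\le1,\ \Gamma_\theta w\in\mathcal Y\}.$$
Thus $\theta$ names a leaf and $w$ is a position on it. Each $K_\theta$ is a nonempty compact convex subset of $\bar K=\{\|a\|\le2\sqrt d\}\times[\frac14,1]$. At $y=\Gamma_\theta w$,
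$$\Gamma_\theta^\top Q(y)=\Big(M^\top Q(y),\ \frac{y\cdot Q(y)-a\cdot M^\top Q(y)}s\Big).\tag{2}$$
One report therefore estimates a subgradient of $V\circ\Gamma_\theta$ without bias and with variance at most $C$.

**Arms.** Let $Z=[-3m,3m]^q$. An *arm* is a chart together with a pair $(z,\theta)\in Z\times\mathbb R^k$. We suppress the chart in the notation. Define
$$W(z,\theta)=\min_{w\in K_\theta}\Big\{V(\Gamma_\theta w)+\tfrac12\|w-z\|^2\Big\}+\tfrac12\|z\|^2+\tfrac\kappa2\|\theta\|^2,\tag{3}$$
and let $w(z,\theta)$ be the minimizer. The vector $z$ is a Minty coordinate [15] in the observed directions only.

Call $F:\mathbb R^q\times\mathbb R^k\to\mathbb R$ *admissible* if:

- $F-\frac12\|\theta\|^2$ is jointly convex;
- each $F(\cdot,\theta)$ has a 2-Lipschitz gradient;
- $|F-\frac\kappa2\|\theta\|^2|\le C_0$ on $Z\times\mathbb R^k$.

**Lemma 5 (Partial envelope).** For suitable constants $\kappa,C_0\ge1$, the function $W$ has an admissible extension. On $Z\times\mathbb R^k$ we have $\nabla_zW=2z-w(z,\theta)$, and $w(z,\theta)$ is 1-Lipschitz in $z$.

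The proof is in Appendix A.

**Lemma 6 (Growth above a supporting plane).** Let $B$ be an admissible function minus an affine function supporting it at $(z^\circ,\theta^\circ)$. Then $B\ge\frac12\|\theta-\theta^\circ\|^2$ and $\|\nabla_zB\|\le2\sqrt B$. Moreover, $\sqrt B$ is 1-Lipschitz in $z$.

*Proof.* The first bound follows from convexity of $B-\frac12\|\theta-\theta^\circ\|^2$, which has zero as a subgradient at the base point. Smoothness gives $0\le B(z-\frac12\nabla_zB,\theta)\le B-\frac14\|\nabla_zB\|^2$. It then gives $B(z',\theta)\le(\sqrt{B(z,\theta)}+\|z'-z\|)^2$. ∎

The *value* of an arm is $R(z,\theta)=\Psi(z,\theta,w(z,\theta))$, where
$$\Psi(z,\theta,w)=\lambda(\Gamma_\theta w)-(z-w)\cdot w-C_1(\tfrac12-s)_+.$$
Choose $C_1$ so that $\Psi\le-1$ whenever $s<\frac13$. The function $\Psi$ is known, bounded and Lipschitz on $Z\times\mathbb R^k\times\bar K$. Write $\operatorname{gap}=u^\star-R$.

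**Lemma 7 (Comparator).** Some arm $(z^\star,\theta^\star)$ with $\theta^\star\in[0,\pi/2]^k$ has gap at most $C/T$.

*Proof.* Choose $f$ with $u(f)\ge u^\star-1/T$, and put $y=y(f)$ and $p=P(f)_{-m}$. Write $\Pi y=t\,\Pi y_b$, where $t\in[0,1]$, $y_b\in\mathcal Y$, and $\Pi y_b$ is on the boundary of $\Pi\mathcal Y$. The point $y'=(1-T^{-2})y+T^{-2}y_b$ has the same form with $t\ge T^{-2}$. Hence $y'=\Gamma_{\theta^\star}w'$ in some chart, with $w'=(a',s')\in K_{\theta^\star}$ and $s'\ge\frac12$.

Set $z^\star=w'+\Gamma_{\theta^\star}^\top p\in Z$. Lemma 4 gives $V(x)\ge V(y')+p\cdot(x-y')-CT^{-2}$ for all $x$. So the objective in (3) at $w$ exceeds its value at $w'$ by at least $\frac12\|w-w'\|^2-CT^{-2}$. It follows that $\|w(z^\star,\theta^\star)-w'\|\le C/T$. Finally, (1) gives $\Psi(z^\star,\theta^\star,w')=\lambda(y')-p\cdot y'\ge u(f)-CT^{-2}$. ∎

We discretize the unobserved directions according to curvature. Write
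$$\delta^2G(\theta;\xi)=G(\theta+\xi)+G(\theta-\xi)-2G(\theta).$$

**Lemma 8 (Curvature-adapted net).** Suppose $G-\frac12\|\cdot\|^2$ is convex on $\mathbb R^k$ and $|G-\kappa\|\cdot\|^2|\le2C_0$. Let $h,\tau\in(0,1]$ and $\iota\ge1$. There is a set $\mathcal N(G,h,\tau)$ of at most $C(\iota/(h\tau))^k$ points such that, for every $\|\theta\|\le\iota$, some $\xi$ satisfies
$$\theta+\tau\xi\in\mathcal N(G,h,\tau),\qquad \delta^2G(\theta;\xi)\le h^2.$$

Appendix A proves this lemma. The net has about as many points as a uniform grid, even when $G$ has kinks. Placing them requires knowledge of $G$, which the algorithm must acquire.

## 5 The Surplus-Reconstruction Algorithm

The basic operation is a *run* of the following simulator.

> **Algorithm 1: a run of length $N$ at arm $(z,\theta)$.**
> Start at the minimum-norm point $w_1$ of $K_\theta$. For $t=1,\dots,N$:
> 1. Post $\bar f(\Gamma_\theta w_t)$ and form the estimate $\hat g_t$ of (2).
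> 2. Let $w_{t+1}$ be the projection of $w_t-\frac1t(\hat g_t+w_t-z)$ onto $K_\theta$.

Lemma 10 below estimates $R$, $W$, and increments of $W$ in $z$. We also use successive elimination [10]. To *screen* a finite set of arms with tolerance $\Delta$, go through $\delta=1,\frac12,\frac14,\dots$ while $\delta\ge\Delta$. At each step, estimate every surviving value within $\delta$, and discard the arms whose estimate is more than $3\delta$ below the best.

Divide $Z$ dyadically. Let $Z_l$ be the centers of the $2^{lq}$ cubes of level $l$. Write $z^-$ for the parent of $z$, with $z^-=z$ at the root. In each chart, let $\mathcal W_i$ be the set of admissible functions that match every measurement recorded in phases $1,\dots,i$ within its stated accuracy.

> **Algorithm 2: reconstruction and selection.**
> The inputs are $\sigma=2^{-n}$ and $\varepsilon\in[1/T,\sigma]$. Put $\tau_0=1/(2n+4)$ and $\iota=C_\star(n+2)$, where $C_\star$ is a large constant.
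>
> 1. For phases $i=1,\dots,n$, put $h=2^{-i}$ and choose $\widehat W\in\mathcal W_{i-1}$ in each chart. For $l=0,\dots,i$:
>    - Pool, over all charts, the arms with $z\in Z_l$ and $\theta\in\mathcal N(\widehat W(z,\cdot)+\widehat W(z^-,\cdot),h,\tau_0/\iota)$.
>    - Screen the pool with tolerance $\iota2^{-l}$.
>    - For each survivor, measure $W(z,\theta)-W(z^-,\theta)$ to accuracy $h^2/\iota$. If $l=0$, measure $W(z,\theta)$ instead.
> 2. Choose $\widehat W\in\mathcal W_n$ in each chart. For each $z\in Z_n$, pair an $\varepsilon$-net of its cube with $\mathcal N(2\widehat W(z,\cdot),\sigma,\tau_0\varepsilon^2/\sigma^2)$. Pool all these arms and screen them with tolerance $\iota\varepsilon$.
> 3. Make a run of length $T$ at any survivor.

The policy stops when the horizon is reached. If some $\mathcal W_i$ is empty, it uses $\widehat W=\frac\kappa2\|\theta\|^2$. Measurements can be rounded to a fine grid, so the choice of $\widehat W$ raises no measurability issue.

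## 6 Proof of Theorem 1

The proof uses three lemmas. The first two control runs and estimates and are proved in Appendix B. The third shows that the nets always contain a good arm and is proved in Appendix C.

**Lemma 9 (Simulator).** A run satisfies $\mathbb E\|w_t-w(z,\theta)\|^2\le C/t$. Its expected regret is at most $N\operatorname{gap}(z,\theta)+C\sqrt N$. In particular, every gap is nonnegative.

Give each run the *charge* $N\operatorname{gap}+C\sqrt N$, and give every other round the charge 2. Expected regret is at most the expected total charge. Since regret in each round is nonnegative, we may analyze Algorithm 2 without stopping it at the horizon.

**Lemma 10 (Estimation).** For accuracies in $(0,1]$ and failure probabilities that are at least inverse polynomial in $T$, the following estimates are available.

1. $R(z,\theta)$ within $\delta$, in $\widetilde O(\delta^{-2})$ rounds, at charge at most $\operatorname{gap}(z,\theta)+C\delta$ per round.
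2. $W(z,\theta)$ within $\eta$, in $\widetilde O(\eta^{-2})$ rounds, at charge at most $C$ per round.
3. For $z\in Z_l$, $\ell=2^{-l}$ and $\eta\le\ell^2$, the increment $W(z,\theta)-W(z^-,\theta)$ within $\eta$, in $\widetilde O(\ell^2\eta^{-2})$ rounds, at charge at most $\operatorname{gap}(z,\theta)+C\ell$ per round.

The numbers of rounds and estimates in Algorithm 2 are bounded by a fixed polynomial in $T$. We can therefore choose the failure probabilities so that the event of any inaccurate estimate has probability $O(1/T)$ and contributes $O(1)$ to the expected charge. From now on assume all estimates are accurate. In particular, $W\in\mathcal W_i$ for every $i$.

An arm with gap at most $\Delta$ survives screening with tolerance $\Delta$. Indeed, its estimate is at least $u^\star-2\delta$, and no estimate exceeds $u^\star+\delta$. If the pool contains such an arm, all survivors of step $\delta$ have gap at most $6\delta$. Screening then has charge $\widetilde O(1/\Delta)$ per arm and leaves only gaps at most $C\Delta$. It always takes $\widetilde O(\Delta^{-2})$ rounds per arm.

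**Lemma 11 (Coverage).** If $C_\star$ is large enough, every pool screened by Algorithm 2 contains an arm whose gap is at most the tolerance.

*Proof of Theorem 1.* Consider a phase with scale $h$ and a level with $\ell=2^{-l}\ge h$. Its pool has $\widetilde O(\ell^{-q}h^{-k})$ arms. By Lemmas 10 and 11, each arm takes $\widetilde O(\ell^{-2}+\ell^2h^{-4})$ rounds and has charge $\widetilde O(\ell^{-1}+\ell^3h^{-4})$. The second terms dominate. The level therefore takes $\widetilde O(\ell^{2-q}h^{-k-4})$ rounds and has charge $\widetilde O(\ell^{3-q}h^{-k-4})$.

The last pool has $\widetilde O(\varepsilon^{-q}(\sigma/\varepsilon^2)^k)$ arms, and its survivors have gap $\widetilde O(\varepsilon)$. Put $\mu=\max\{k+4,m\}$ and $\mu'=\max\{k+4,m+1\}$. Summing over $\sigma\le h\le\ell\le1$ and using $m=q+k+1$ gives
$$\mathfrak R_T=\widetilde O\big(\sigma^{-\mu}+\sigma^k\varepsilon^{-k-m}+T\varepsilon+\sqrt T\big).\tag{4}$$
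Steps 1 and 2 take at most
$$\widetilde O\big(\sigma^{-\mu'}+\sigma^k\varepsilon^{-k-m-1}\big)\tag{5}$$
rounds, whether or not the estimates are accurate.

For regret, let $\sigma$ be $\varepsilon^{(k+m)/(k+\mu)}$ rounded up to a power of two, so that $\sigma\ge\varepsilon$. Since
$$\frac{\mu(k+m)}{k+\mu}=m+\frac{k(\mu-m)}{k+\mu}=\alpha-1,$$
the first two terms of (4) are $O(\varepsilon^{1-\alpha})$. Take $\varepsilon=T^{-1/\alpha}$.

For recommendation, round up $\varepsilon^{(k+m+1)/(k+\mu')}$ instead. Then (5) is $\widetilde O(\varepsilon^{-\beta})$. For $T$ above a constant, some $\varepsilon=\widetilde O(T^{-1/\beta})$ makes this at most $T/2$. Shorten the last run to $\lfloor T/2\rfloor$ rounds and recommend a uniformly random contract from it. Lemma 9 gives $\mathfrak r_T=\widetilde O(\varepsilon+T^{-1/2})$. ∎

## 7 A Matching Lower Bound

We work in local coordinates $(w,\theta)\in\mathbb R^q\times\mathbb R^k$ in which reports reveal only $w$-derivatives of the surplus. The baseline surplus is strongly convex there. Its profit is maximal on the plateau $\|w\|\le1$ and is lower by a constant on a surrounding *moat*, where $2\le\|w\|\le3$.

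Let $0<\varepsilon\le\sigma\le\frac12$. An alternative adds a small multiple of
$$H(w,\theta)=\max\Big\{-\chi(w)\big(\sigma-\|\theta-\theta_0\|\big)_+^2,\ \ -\sigma^2+\varepsilon^2\psi\Big(\frac{w-w_0}\varepsilon\Big)\Big\}\tag{6}$$
to the surplus. Here $\chi$ and $\psi$ are fixed smooth functions with values in $[0,1]$. The cutoff $\chi$ equals 1 for $\|w\|\le2$ and 0 for $\|w\|\ge3$. The bump $\psi$ is nonzero and supported in the unit ball.

The first branch creates a kink along the leaf $\theta=\theta_0$. It depends on $w$ only in the moat, so it is invisible elsewhere. The second branch fills in the bottom of the kink near $w_0$. This raises profit by order $\varepsilon$ on a set whose width across leaves is only $\varepsilon^2/\sigma$.

A round in the moat gives information $O(\sigma^4)$ about an $O(\sigma^k)$ fraction of the alternatives. Any other round gives information $O(\varepsilon^2)$ about at most one alternative. These two channels correspond to the first two terms of (4). Appendix D realizes the construction as a contracting problem and carries out the testing argument.

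## 8 Conclusion

Observing the outcome is not necessary for optimal contract learning. Noisy profit and any two independent statistics attain the same regret exponent. With fewer statistics the exponent is worse by the amounts in Theorems 1 and 2. Profit has a special role because it measures the surplus along rays that share an origin, and this makes different leaves comparable. Reports whose weights vary with the contract, such as the dispersion of payments, need not divide contract space into leaves. Their rates remain open.

## Appendix A. Proofs of the Geometric Lemmas

*Proof of Lemma 5.* Hoffman's bound [12] states that the distance to a nonempty polyhedron $\{x:Gx\le g\}$ is at most a constant, depending only on $G$, times the largest constraint violation. Let $w=(a,s)\in\bar K$. Since $s\,b(\theta)\in\Pi\mathcal Y$, the set of $a'$ with $(a',s)\in K_\theta$ is a nonempty polyhedron. Its constraint matrix depends only on $m$ and $M$. Hence
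$$\operatorname{dist}(w,K_\theta)\le C\operatorname{dist}(\Gamma_\theta w,\mathcal Y).$$

For $z\in Z$, the objective in (3) is $C$-Lipschitz on $\bar K$. So, for a large constant $C'$, its minimum and minimizer are unchanged if we replace $K_\theta$ by $\bar K$ and $V$ by $\widetilde V=V+C'\operatorname{dist}(\cdot,\mathcal Y)$. Use this version to define $W$ for all $z$.

For fixed $\theta$, the minimum is the Moreau envelope of a closed convex function. Its gradient is $z-w(z,\theta)$, and both this gradient and $w(z,\theta)$ are 1-Lipschitz in $z$ [17, §31]. This proves the claims about $z$. The bound by $C_0$ is immediate.

It remains to prove joint convexity. The function $\widetilde V$ is a supremum of affine functions with slopes $\|p\|\le1+C'$. On $\bar K\times\mathbb R^k$, the Hessian of $p\cdot\Gamma_\theta w$ has a zero $ww$ block, and its other blocks are bounded. For large $\kappa$, it follows that
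$$\widetilde V(\Gamma_\theta w)+\tfrac14\|w\|^2+\tfrac{\kappa-1}2\|\theta\|^2$$
is jointly convex. Adding $\|z-w/2\|^2$ and minimizing over $w\in\bar K$ gives $W-\frac12\|\theta\|^2$, which is therefore convex. ∎

*Proof of Lemma 8.* The case $k=0$ is trivial. For $p\in\mathbb R^k$, let $x_p$ minimize $G(x)-p\cdot x$, and let $G_p$ be this function minus its minimum. Then $G_p(x)\ge\frac12\|x-x_p\|^2$. If $\|p-p'\|\le h$, we have
$$G_{p'}(x)\le G_p(x)+h\|x-x_{p'}\|\le G_p(x)+h^2+\tfrac12G_{p'}(x).$$
Thus
$$G_{p'}\le2G_p+2h^2,\tag{7}$$
and the same holds with $p$ and $p'$ exchanged.

The convex body $\{G_p\le h^2/2\}$ lies within distance $C$ of $p/(2\kappa)$. Its centroid $c(p)$ is continuous in $p$, by dominated convergence. Given $\|\theta\|\le\iota$, apply Brouwer's theorem to $x\mapsto\theta+x-c(2\kappa x)$ on the ball of radius $C$ about $\theta$. This gives $p$ with $c(p)=\theta$ and $\|p\|\le C\iota$.

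Take an $h$-net of the ball of radius $C\iota$. For each of its points $p'$, put $S'=\{G_{p'}\le3h^2\}$. Choose a $\tau/(16(k+1))$-net of $S'$ in the norm with unit ball $S'-S'$. By a volume comparison, $C\tau^{-k}$ points suffice. Let $\mathcal N$ be the union of these nets.

For $\theta$ and $p$ as above, choose $p'$ within $h$ of $p$, and put $S=\{G_p\le h^2/2\}$. By (7) and convexity,
$$S\subseteq S'\subseteq\{G_p\le8h^2\}\subseteq x_p+16(S-x_p).$$
A convex body $S\subset\mathbb R^k$ with centroid $\theta$ satisfies $-(S-\theta)\subseteq k(S-\theta)$ [19]. Hence $S'-S'\subseteq16(k+1)(S-\theta)$. Since $\theta\in S'$, the net contains a point $\theta+\tau\xi$ with $16(k+1)\xi\in S'-S'$. This set is symmetric, so $\theta\pm\xi\in S$. Therefore $\delta^2G(\theta;\xi)\le h^2$. ∎

## Appendix B. Proofs of the Simulator and Estimation Bounds

*Proof of Lemma 9.* Write $w=w(z,\theta)=(a,s)$ and
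$$r_t=\Gamma_\theta^\top Q(\Gamma_\theta w_t)+w_t-z.$$
This is a bounded subgradient of the objective in (3) at $w_t$. Projection is nonexpansive and $\hat g_t$ is unbiased with bounded variance. Hence, for each fixed $w'\in K_\theta$,
$$\mathbb E\,r_t\cdot(w_t-w')\le\frac t2\,\mathbb E\big[\|w_t-w'\|^2-\|w_{t+1}-w'\|^2\big]+\frac Ct.\tag{8}$$
Strong convexity gives $r_t\cdot(w_t-w)\ge\|w_t-w\|^2$. So $e_t=\mathbb E\|w_t-w\|^2$ satisfies $e_{t+1}\le(1-2/t)e_t+C/t^2$. Induction from $t=2$ gives $e_t\le C/t$.

If $s<\frac13$, then $R\le-1$ and the regret bound is trivial. Otherwise $w'=\frac34w$ belongs to $K_\theta$, because $0\in\mathcal Y$. Put $d_t=\|w_t-w'\|^2$. Then
$$\mathbb E\sum_{t\le N}t(d_t-d_{t+1})=\mathbb E\sum_{t\le N}(d_t-d_{N+1})\le C\sum_{t\le N}\mathbb E\|w_t-w_{N+1}\|\le C\sqrt N.$$
Sum (8) and use $w_t-w'=\frac14w+(w_t-w)$ to get $\mathbb E\sum_tr_t\cdot w\le C\sqrt N$. By (1), the profit in step $t$ is
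$$\lambda(\Gamma_\theta w_t)-(z-w_t)\cdot w_t-r_t\cdot w_t\ \ge\ R(z,\theta)-r_t\cdot w-C\|w_t-w\|.$$
Summing proves the regret bound. Letting $N\to\infty$ shows that the gap is nonnegative. ∎

*Proof of Lemma 10.* It suffices to succeed with probability $3/4$, since we can take the median of $O(\log T)$ independent repetitions.

For part 1, make a run of length $N=\lceil C\delta^{-2}\rceil$ and return $\Psi(z,\theta,w_N)$. Apply Lemma 9 and Markov's inequality.

For part 2, make a run of length $N=\lceil C\eta^{-2}\rceil$. Since the objective in (3) is Lipschitz, it remains to estimate $V(y)$ at $y=\Gamma_\theta w_N$. Lemma 4 gives
$$V(y)=\int_0^1Q(ty)\cdot y\,dt=\int_0^\infty Q(e^{-x}y)\cdot e^{-x}y\,dx.$$
Truncating at $X=\log(C/\eta)$ changes the integral by at most $\eta/4$. Draw $x$ uniformly from $[0,X]$ and post $\bar f(e^{-x}y)$. The profit report gives an unbiased estimate of the truncated integral with variance at most $CX^2$. Average $CX^2\eta^{-2}$ such estimates.

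For part 3, let $\bar w$ be the mean of $w(\cdot,\theta)$ on the segment $[z^-,z]$, whose length is at most $C\ell$. By Lemma 5,
$$W(z,\theta)-W(z^-,\theta)=\|z\|^2-\|z^-\|^2-(z-z^-)\cdot\bar w.$$
Put $N_r=2^r\ell^{-2}$ for $0\le r\le\bar r$, and $N=N_{\bar r}$. For each $r$, make $N/N_r$ runs of length $N_r$, each at an independent uniform point of the segment. Average $w_{N_0}$ over the runs with $r=0$. For each $r\ge1$, average $w_{N_r}-w_{N_{r-1}}$. Estimate $\bar w$ by the sum of these averages.

The expectations telescope, so Lemma 9 bounds the squared bias by $C/N$. A run of length $N_r$ contributes a term with variance at most $C/N_r$. For $r=0$, this also uses the fact that $w(\cdot,\theta)$ varies by at most $C\ell$ on the segment. The increment is thus estimated with mean squared error at most $C\ell^2(\bar r+1)/N$.

Choose the least $\bar r$ making this at most $\eta^2/4$. Since $\eta\le\ell^2$, the number of rounds is $(\bar r+1)N=\widetilde O(\ell^2\eta^{-2})$. Every run has length at least $\ell^{-2}$, and $R$ is Lipschitz in $z$. This gives the stated charge. ∎

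## Appendix C. Proof of the Coverage Lemma

Work in the chart of Lemma 7. Let $z_0,\dots,z_n$ be the centers of nested dyadic cubes containing $z^\star$. Let $B$ be $W$ minus a supporting affine function at $(z^\star,\theta^\star)$, and put $\rho(\theta)=\sqrt{B(z^\star,\theta)}$. By Lemma 5,
$$w(z,\theta)-w(z^\star,\theta^\star)=2(z-z^\star)-\nabla_zB(z,\theta).$$
Lemma 6 and the Lipschitz property of $\Psi$ now give
$$\operatorname{gap}(z,\theta)\le C\big(T^{-1}+\|z-z^\star\|+\rho(\theta)\big).\tag{9}$$

Set $C_2=2\sqrt{C_0}+\operatorname{diam}Z$ and $\Lambda=4C_2+3$. For $0\le i\le n+1$, define the compact convex sets
$$S_{l,i}=\{\theta:\ \rho(\theta)\le\Lambda(n+2-i)2^{-l}\}.$$
They shrink as either index grows. By Lemma 6, they lie in the ball of radius $\iota$ when $C_\star$ is large. We prove the following statement for $i=0,\dots,n$:
$$|F-W|(z_l,\theta)\le2C_04^{-i}\quad\text{for all }F\in\mathcal W_i,\ l\le i,\ \theta\in S_{l,i}.\tag{$\mathrm H_i$}$$
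Admissibility gives $(\mathrm H_0)$. None of the constants below depends on $C_\star$.

**Step 1: short moves stay where the estimate is accurate.** Assume $(\mathrm H_i)$, and let $F\in\mathcal W_i$ and $l\le i$. We claim that
$$\theta\in S_{l,i+1},\quad \delta^2F(z_l,\cdot)(\theta;\xi)\le4^{-l}\quad\Longrightarrow\quad\theta\pm\tau_0\xi\in S_{l,i}.\tag{10}$$

Put $\ell=2^{-l}$ and $r=\Lambda(n+2-i)\ell$. The function
$$\phi=(B+F-W)(z_l,\cdot)+2C_0\ell^2$$
differs from $F(z_l,\cdot)$ by an affine function, so it is convex. On $S_{l,i}$, statement $(\mathrm H_i)$ and Lemma 6 give $\phi\ge0$ and $|\sqrt\phi-\rho|\le C_2\ell$. In particular, $\sqrt{\phi(\theta^\star)}\le C_2\ell$, while $\sqrt\phi\ge r-C_2\ell>C_2\ell$ on the boundary of $S_{l,i}$. By convexity, $\phi\ge(r-C_2\ell)^2$ outside $S_{l,i}$. Hence $\phi\ge0$ everywhere.

The hypothesis of (10) now gives $\phi(\theta\pm\xi)\le2\phi(\theta)+\ell^2$. By convexity, $\phi(\theta\pm\tau_0\xi)\le(1+\tau_0)\phi(\theta)+\ell^2$. We also have $\sqrt{\phi(\theta)}\le r-\Lambda\ell+C_2\ell\le r$ and $\tau_0r\le\Lambda\ell/2$. Therefore
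$$\sqrt{\phi(\theta\pm\tau_0\xi)}\le r-\tfrac12\Lambda\ell+(C_2+1)\ell<r-C_2\ell,$$
which proves (10).

**Step 2: the required measurements are made.** Assume $(\mathrm H_{i-1})$ and consider phase $i$, with $h=2^{-i}$. Fix $l\le i$ and $\theta\in S_{l,i}$, and put $l'=\min\{l,i-1\}$.

Take $\xi$ from Lemma 8 for the net at $z_l$, and put $\zeta=\tau_0\xi$. Both $\widehat W(z_l,\cdot)$ and $\widehat W(z_l^-,\cdot)$ have second difference at most $h^2$ at $(\theta;\xi)$, and hence also at $(\theta;\zeta)$. By (10), $\theta\pm\zeta\in S_{l',i-1}$. The net point $\theta'=\theta+\zeta/\iota$ lies in the same set, so (9) gives
$$\operatorname{gap}(z_l,\theta')\le C(n+2)2^{-l}\le\iota2^{-l}.$$
This proves coverage for the pool. It also shows that $(z_l,\theta')$ survives and is measured.

**Step 3: accuracy improves.** Let $F\in\mathcal W_i$ and $D=F-W$. For $z\in\{z_l,z_l^-\}$ we claim
$$\delta^2F(z,\cdot)(\theta;\zeta)+\delta^2W(z,\cdot)(\theta;\zeta)+|D(z,\theta+\zeta)-D(z,\theta)|\le Ch^2.\tag{11}$$
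If $z$ has level at most $i-1$, then $(\mathrm H_{i-1})$ shows that $F$, $W$ and $\widehat W$ agree within $Ch^2$ at $(z,\theta)$ and $(z,\theta\pm\zeta)$. This gives (11).

The remaining case is $z=z_i$. Subtract from $F$ a supporting affine function at $(z_{i-1},\theta)$. By (11) for $z_{i-1}$, the remainder is at most $Ch^2$ at $(z_{i-1},\theta)$ and $(z_{i-1},\theta\pm\zeta)$. By Lemma 6, the same holds with $z_i$ in place of $z_{i-1}$. So $F$ is within $Ch^2$ of an affine function on these six points. The same argument applies to $W$. Thus (11) passes from $z_{i-1}$ to $z_i$.

Every convex $g$ satisfies, for $t\in[0,1]$,
$$\big|g(\theta+t\zeta)-g(\theta)-t\,(g(\theta+\zeta)-g(\theta))\big|\le t\,\delta^2g(\theta;\zeta).$$
Apply this to $F(z,\cdot)$ and $W(z,\cdot)$ with $t=1/\iota$. By (11), $|D(z,\theta')-D(z,\theta)|\le Ch^2/\iota$.

Both $F$ and $W$ match the measurement at $\theta'$. Hence, throughout $S_{l,i}$,
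$$|D(z_l,\theta)-D(z_{l-1},\theta)|\le Ch^2/\iota,$$
where the second term is omitted when $l=0$. The sets $S_{l,i}$ are nested, so summing over levels gives $|D(z_l,\theta)|\le C(n+1)h^2/\iota\le h^2$ for large $C_\star$. This proves $(\mathrm H_i)$.

**Step 4: the last pool.** Apply Lemma 8 at $\theta^\star$ to the final net at $z_n$. By $(\mathrm H_n)$ and (10), $\rho(\theta^\star+\tau_0\xi)\le2\Lambda\sigma$. The function $\rho^2$ is convex and vanishes at $\theta^\star$. So the net point $\theta'=\theta^\star+(\varepsilon/\sigma)^2\tau_0\xi$ has $\rho(\theta')\le2\Lambda\varepsilon$. The pool pairs it with a point within $\varepsilon$ of $z^\star$. By (9), this arm has gap at most $C\varepsilon\le\iota\varepsilon$. ∎

## Appendix D. Proofs of the Lower Bounds

Relabel the outcomes so that $v_m$ is the smallest value. Then $\bar v=v_{-m}-v_m\mathbf 1$ is nonnegative and nonzero. We take the gradient of the Euclidean norm to be zero at the origin.

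**From convex functions to agents.** Let $V$ be convex on $\mathcal Y$, with a measurable subgradient selection $Q$ satisfying $Q\ge0$ and $\mathbf 1\cdot Q\le1$. Create one action for each $x\in\mathcal Y$, with law $(Q(x),1-\mathbf 1\cdot Q(x))$ and cost
$$V(-\bar v)-V(x)+Q(x)\cdot(x+\bar v).$$
The costs are nonnegative, and action $-\bar v$ is free. Under $f$, action $x$ earns $f_m+V(x)+Q(x)\cdot(y(f)-x)-V(-\bar v)$. This is maximized at $x=y(f)$, which we select. We obtain a single-type instance with $P(f)_{-m}=Q(y(f))$.

**The baseline.** Let $\gamma(y)=-\mathbf 1\cdot y-\frac12\|y\|$. This function is concave and positively homogeneous. It satisfies $-\nabla\gamma\in[\frac12,\frac32]^d$ and $\gamma(-\bar v)>0$. The open set $O=((0,1)^d-\bar v)\cap\{\gamma>0\}$ is therefore nonempty. Its points are realized by contracts with $f_m=0$.

Suppose first that $j\le m-2$. Choose $y_0\in O\setminus L$, and put $\gamma_0=\gamma(y_0)$ and $c_0=\gamma_0/(6d)$. Let $V_1=\Phi\circ\gamma$, where $\Phi'(x)=-c_0/\max\{x,\gamma_0/2\}$. Since $\Phi$ is convex and decreasing, $V_1$ is convex. On a fixed ball containing a neighborhood of $\mathcal Y$, its gradient stays in a compact subset of $\{p>0,\ \mathbf 1\cdot p<1\}$. Homogeneity gives
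$$-y\cdot\nabla V_1(y)=\frac{c_0\gamma(y)}{\max\{\gamma(y),\gamma_0/2\}}\le c_0.$$
On $\{\gamma>\gamma_0/2\}$ equality holds, and
$$\nabla^2V_1=\frac{c_0}{\gamma^2}\nabla\gamma\nabla\gamma^\top+\frac{c_0}{2\gamma}\nabla^2\|y\|.$$
The second term has kernel $\mathbb Ry$, and $y\cdot\nabla\gamma=\gamma>0$. So this Hessian is uniformly positive definite on the part of the ball where $\gamma>\gamma_0/2$.

Complete $M,y_0$ to a basis with the $k$ columns of a matrix $M'$. Introduce coordinates $w=(a,s)$ and $\theta$ by
$$y=e^{\varsigma s}(y_0+\varsigma Ma+\varsigma M'\theta).$$
For a small constant $\varsigma>0$, this maps a neighborhood of $\mathcal B=\{\|w\|\le5,\|\theta\|\le5\}$ diffeomorphically into $O\cap\{\gamma>\gamma_0/2\}$. We identify $\mathcal B$ with its image. In these coordinates,
$$y\cdot\nabla_y=\varsigma^{-1}\partial_s,\qquad M^\top\nabla_y=\varsigma^{-1}e^{-\varsigma s}\nabla_a.\tag{12}$$

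Let $\mathcal M=\{2\le\|w\|\le3,\ \|\theta\|\le3\}$ be the moat. Choose a smooth $\omega\ge0$ supported in the interior of $\mathcal B$, equal to 1 on $\mathcal M$ and to 0 where $\|w\|\le1$. Define
$$V_0(y)=V_1(y)+c_1\int_0^1\omega(ty)\,\frac{dt}t.$$
The integral is smooth and vanishes unless $\gamma(y)\ge\min_{\mathcal B}\gamma>\gamma_0/2$. For small $c_1>0$, the function $V_0$ is therefore convex on the ball and strongly convex near $\mathcal B$. Its gradient remains in a compact subset of the open simplex.

Applying $y\cdot\nabla$ to the integral gives $\omega(y)$. So the baseline profit satisfies
$$u_0(f)\le v_m+c_0-c_1\omega(y(f)),$$
with equality when $f_m=0$ and $y(f)\in\mathcal B$. Thus $u_0^\star=v_m+c_0$ is attained throughout the plateau $\|w\|\le1$, and every round in $\mathcal M$ costs at least $c_1$.

**The alternatives.** Let $\|w_0\|\le\frac12$ and $\|\theta_0\|\le1$, and define $H$ by (6). The second branch can be strictly larger only if $\psi>0$ and $(\sigma-\|\theta-\theta_0\|)_+^2>\sigma^2-\varepsilon^2$. This confines it to the cell
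$$\mathcal C=\{\|w-w_0\|<\varepsilon,\ \|\theta-\theta_0\|<\varepsilon^2/\sigma\}.$$
In particular, $H$ is supported in the interior of $\mathcal B$, and we extend it by zero.

The first branch equals $\max_{\|e\|\le1}\{-\chi(w)(\sigma-e\cdot(\theta-\theta_0))_+^2\}$. Hence $H$ is a maximum of functions whose gradients are bounded and Lipschitz on $\mathcal B$, uniformly in all parameters. The same holds locally in the $y$ coordinates. For a small constant $c_2$, the function $V_0+c_2H$ is then locally convex on the ball, and so it is convex.

Let $\nabla H$ be the gradient of the second branch where that branch is strictly larger, and of the first branch elsewhere. This is the gradient of a function attaining the maximum. So $\nabla V_0+c_2\nabla H$ is a subgradient selection, and for small $c_2$ it defines a valid instance. Moreover,
$$\|\nabla_wH\|\le C\sigma^2\,\mathbf 1\{y\in\mathcal M,\ \|\theta-\theta_0\|\le\sigma\}+C\varepsilon\,\mathbf 1\{y\in\mathcal C\}.\tag{13}$$
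By (12), the mean report differs from the baseline by at most $C\|\nabla_wH\|$, and profit differs by $-c_2\varsigma^{-1}\partial_sH$.

There is a point where $\psi>0$ and $\partial_s\psi<0$. At the corresponding $w$ and at $\theta=\theta_0$, the alternative earns at least $u_0^\star+c_3\varepsilon$, for a constant $c_3>0$. Outside $\mathcal C$ it earns at most $u_0^\star$, because for small $c_2$ the change in the moat is less than $c_1$.

**Information bound.** Let $w_0$ and $\theta_0$ range over the points of $2\varepsilon\mathbb Z^q$ and $(2\varepsilon^2/\sigma)\mathbb Z^k$ in their respective balls. This gives
$$J\asymp\varepsilon^{-q}(\sigma/\varepsilon^2)^k$$
alternatives with disjoint cells. Any $\theta$ is within $\sigma$ of at most a $C\sigma^k$ fraction of the points $\theta_0$.

Let $\mathbb P_0$ and $\mathbb P_1,\dots,\mathbb P_J$ be the laws of the interaction, and let $N_{\mathcal M}$ count rounds in the moat. The Gaussian divergence formula, the chain rule [14, Chapter 15] and (13) give
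$$\frac1J\sum_{l=1}^JD_{\rm KL}(\mathbb P_0\|\mathbb P_l)\le C\Big(\sigma^{k+4}\,\mathbb E_0N_{\mathcal M}+\frac{T\varepsilon^2}J\Big).\tag{14}$$

Let $\hat f$ be either the recommendation or the contract posted in a uniformly random round. Suppose $J\ge4$ and the right side of (14) is at most $\frac18$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_l\mathbb P_l\big(y(\hat f)\in\mathcal C_l\big)\le\frac1J+\frac14\le\frac12.$$
Under some alternative, $\hat f$ then has expected loss at least $c_3\varepsilon/2$.

*Proof of Theorem 2.* In each case below, $c$ is a small enough constant that $\sigma\le\frac12$, $J\ge4$, and the divergence bound is at most $\frac18$.

For regret with $j\le\min\{1,m-2\}$, take $\varepsilon=cT^{-1/\alpha}$ and $\sigma=\varepsilon^{(k+m)/(2k+4)}\ge\varepsilon$. Then $\sigma^{k+4}=\varepsilon^{\alpha-1}$ and $\varepsilon^2/J\asymp\varepsilon^\alpha$. If the baseline regret is at least $\varepsilon T$, we are done. Otherwise $\mathbb E_0N_{\mathcal M}\le\varepsilon T/c_1$, and (14) is at most $CT\varepsilon^\alpha=Cc^\alpha$. Some alternative then has regret at least $c_3\varepsilon T/2$.

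For recommendation with $j=0$, take $\varepsilon=cT^{-1/\beta}$ and $\sigma=\varepsilon^{(k+m+1)/(2k+4)}\ge\varepsilon$. Then $\sigma^{k+4}=\varepsilon^\beta\asymp\varepsilon^2/J$. Since $N_{\mathcal M}\le T$, (14) is at most $Cc^\beta$.

In every remaining case the required exponent is $m+1$. Build the baseline with an arbitrary $(d-1)$-dimensional subspace in place of $L$, so that there is no $\theta$ coordinate. Use $H=\varepsilon^2\psi((w-w_0)/\varepsilon)$. There are $J\asymp\varepsilon^{-d}$ alternatives, and each changes the whole outcome law by $O(\varepsilon)$ in its own cell and nowhere else. For every $A$, the average divergence is at most $CT\varepsilon^{m+1}$. Take $\varepsilon=cT^{-1/(m+1)}$. ∎

*Proof of Proposition 3.* Choose a unit vector $e\perp L$. For small $c>0$, the functions $V_0\pm c\,e\cdot y$ define valid instances with identical statistics. Their profits are $u_\pm=u_0\mp c\,e\cdot y$. The baseline is optimal on an open set of $y$, so $u_+^\star+u_-^\star\ge2u_0^\star+c'$ for some $c'>0$. But $u_+(f)+u_-(f)\le2u_0^\star$ for every $f$. The policy has the same law in both instances, so its two expected losses sum to at least $c'$ in every round and at the recommendation. ∎
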